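\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\title{\huge A Short Proof of Asymptotic Tracking for Uncertain MIMO Nonlinear Systems under an Auxiliary-Matrix Controllability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Huang and Song showed that a Nussbaum-gain controller achieves bounded signals and asymptotic tracking for uncertain multi-input multi-output (MIMO) systems in canonical form. The uncertainties are bounded by unknown multiples of known functions. The input gain, multiplied by an unknown positive definite matrix, has a uniformly definite and bounded symmetric part of unknown sign. This note gives a short proof of their theorem, for the same controller and under the hypotheses used in their proof. The two adaptive laws satisfy an exact identity, so that a single monotone function yields global existence, boundedness and convergence. No parameter-error Lyapunov function, Nussbaum boundedness lemma or Barbalat lemma is invoked. The argument also covers their result on actuator faults, and it shows that the Nussbaum function may be replaced by a suitable bounded function.
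\end{abstract}

\section{Introduction}
The plant studied in this note is the $n$th order MIMO system
\begin{equation}\label{os}
\begin{cases}
\dot x_i=x_{i+1},\quad i=1,\ldots,n-1,\\
\dot x_n=f(\bar x)+g(\bar x,t)u_a+d(\bar x,t),\\
y=x_1.
\end{cases}
\end{equation}
Here $x_i,u_a,y\in\mathbb R^m$, and the state $\bar x=(x_1,\ldots,x_n)$ is measured. The drift $f$, the disturbance $d$ and the $m\times m$ input gain $g$ are unknown, and so is the control direction.

Tracking is possible only under some controllability condition on $g$. A common one is uniform definiteness of $g+g^T$ \cite{Xu}. Zhou, Huang and Song \cite{ZHS} replaced this matrix by $\alpha g+g^T\alpha$, where $\alpha$ is an auxiliary positive definite matrix that the designer need not know. Using known bounding functions as in \cite{SHW}, they built a controller that keeps all signals bounded and drives the tracking error to zero \cite[Theorem 1]{ZHS}. Auxiliary matrices were later used for strict-feedback systems \cite{ZHSL} and for non-square systems with known control direction \cite{ZZSC}.

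The unknown direction is handled in \cite{ZHS} by a Nussbaum function \cite{Nus}. For scalar linear plants, the classical analysis of such controllers is very short. One integrates the output energy as a function of the monotone gain, and observes that energy cannot be negative; see \cite{WB} and \cite[Section 1.1.4]{BIR}. Ryan \cite{Ryan} carried this approach to nonlinear plants with a known bounding function. For time-varying input gains, Chen \cite{Chen} introduced conditions on the positive and negative parts of the Nussbaum function and proved a boundedness lemma under them.

The controller of \cite{ZHS} has two adaptive states, a Nussbaum argument $\zeta$ and a parameter estimate $\hat\theta$, and its analysis is longer. It adds a squared estimation error to the energy, rearranges the derivative into the form of Chen's lemma, and invokes that lemma. It then bounds the derivative of the filtered error and applies Barbalat's lemma. Five auxiliary lemmas are used besides Barbalat's. We know of no shorter proof in the literature.

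This note shows that the classical energy argument suffices, once one notices that $\zeta$ and $\hat\theta$ are tied together. The contributions are the following.
\begin{enumerate}
\item The adaptive laws satisfy the identity (\ref{id}), whatever the plant does. It gives $\hat\theta=O(1+\sqrt\zeta)$, so the estimate needs no stability analysis of its own.
\item One monotone function, (\ref{W}), then proves both conclusions of \cite[Theorem 1]{ZHS}, as well as the absence of finite escape. The hypotheses are those used in \cite{ZHS}. Some are implicit in the statement there, notably two-sided bounds on $\alpha g+g^T\alpha$, and Remark \ref{reading} lists them.
\item The proof uses only one property of the Nussbaum function, namely (\ref{N}). Some bounded functions have this property, and so does a constant when the direction is known.
\end{enumerate}

Section II states the problem and Section III proves the main theorem. Sections IV and V treat actuator faults and robotic systems, and Section VI concludes.

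\section{Preliminaries and Problem Statement}
\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For real $r$, put $r^\pm=\max\{\pm r,0\}$. We write $\bar x_{n-1}=(x_1,\ldots,x_{n-1})$, which is void if $n=1$. Relations between time derivatives hold almost everywhere.

\subsection{Nussbaum Function}
Let $\hbar:[0,\infty)\to\mathbb R$ be continuous, and put $H^\pm(z)=\int_0^z\hbar(\tau)^\pm d\tau$.

\begin{definition}[\cite{Chen}]
Let $1<L\le\infty$. The function $\hbar$ is of $BL$-type with constant $L$ if, for both choices of sign,
\begin{equation}\label{BL}
\lim_{z\to\infty}\frac{H^\pm(z)}{z}=\infty,\qquad
\limsup_{z\to\infty}\frac{H^\pm(z)}{H^\mp(z)}\ge L.
\end{equation}
\end{definition}

Given a direction $\delta\in\{-1,1\}$ and gain bounds $0<a\le b$, define
\begin{equation}\label{F}
F(z)=\int_0^z\big[a\,(\delta\hbar(\tau))^- -b\,(\delta\hbar(\tau))^+\big]d\tau.
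\end{equation}
Thus $F$ counts stabilizing feedback at the smallest gain and destabilizing feedback at the largest.

\begin{lemma}\label{lem}
If $\hbar$ is of $BL$-type with $L>b/a$, then for either $\delta$,
\begin{equation}\label{N}
\limsup_{z\to\infty}F(z)/\sqrt z=+\infty.
\end{equation}
\end{lemma}

\emph{\textbf{Proof:}} By symmetry take $\delta=1$. Fix $\ell\in(b/a,L)$. There are arbitrarily large $z$ with $H^-(z)\ge\ell H^+(z)$. At these points $F(z)\ge(a\ell-b)H^+(z)$, and $H^+(z)/z\to\infty$. \QEDB

\subsection{Problem Statement}
Let $y^*$ be the reference and $e=x_1-y^*$ the tracking error. The goal is to keep the closed-loop signals bounded and to make $e$ tend to zero, from every initial state. The assumptions are numbered as in \cite{ZHS}.

\begin{assumption}\label{A1}
The signals $y^*,\ldots,y^{*(n-1)}$ are known and bounded, and $\|y^{*(n)}\|\le\bar y$ for an unknown constant $\bar y$.
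\end{assumption}

\begin{assumption}\label{A2}
There are a differentiable symmetric positive definite matrix $\alpha(\bar x_{n-1},t)$, a sign $\delta\in\{-1,1\}$ and constants $0<a\le b$, all unknown, such that for all $\bar x$, $t$ and $v\in\mathbb R^m$,
\begin{equation}\label{sector}
a\|v\|^2\le\delta\,v^T\alpha g\,v\le b\|v\|^2.
\end{equation}
Positive definiteness has its usual meaning for time-varying functions: on each bounded set of $\bar x_{n-1}$, $\alpha\ge cI$ with $c>0$ independent of $t$.
\end{assumption}

\begin{assumption}\label{A3}
For unknown positive constants $a_f,a_1,a_2$ and known nonnegative functions $\varphi_f(\bar x)$, $\varphi_1(\bar x_{n-1})$, $\varphi_2(\bar x)$,
\begin{equation}\label{bounds}
\|f+d\|\le a_f\varphi_f,\quad \|\alpha\|\le a_1\varphi_1,\quad \|\dot\alpha\|\le a_2\varphi_2.
\end{equation}
Here $\dot\alpha=\partial_t\alpha+\sum_{j<n}(\partial_{x_j}\alpha)x_{j+1}$ is the derivative along (\ref{os}).
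\end{assumption}

Throughout, $f,\varphi_f,\varphi_1,\varphi_2$ are continuous, while $g,d$ are continuous in $\bar x$, measurable in $t$ and locally bounded.

\begin{remark}\label{reading}
Four points are made explicit here, and each is used in the proof in \cite{ZHS}.
\begin{itemize}
\item Condition (\ref{sector}) says that the eigenvalues of $\delta(\alpha g+g^T\alpha)$ lie in $[2a,2b]$. This is uniform definiteness together with the bounds \cite[(22)]{ZHS}. Section IV-B shows that neither bound can be dropped.
\item The derivative written $\partial\alpha/\partial t$ in \cite{ZHS} is used as the total derivative in \cite[(18)]{ZHS}.
\item Uniformity of $\alpha>0$ in $t$ is used after \cite[(29)]{ZHS} to bound the filtered error by the energy. It is automatic if $g$ is bounded uniformly in $t$ on bounded sets of states. Indeed, for a unit eigenvector $v$ of $\alpha$ with eigenvalue $\lambda>0$, (\ref{sector}) gives $a\le\lambda\|g\|$.
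\item The inequality $L>b/a$ is the hypothesis of \cite[Lemma 1]{ZHS}. It is no restriction if (\ref{BL}) is required for every $L>1$, as in the wording of \cite[Definition 1]{ZHS}.
\end{itemize}
Radial unboundedness of $\varphi_f,\varphi_1,\varphi_2$, assumed in \cite{ZHS}, is not needed.
\end{remark}

\section{Control Without Actuator Fault}
In this section the actuators deliver the commanded input, $u_a=u$. Put $e_i=e^{(i-1)}$, choose a Hurwitz polynomial $p^{n-1}+\lambda_{n-1}p^{n-2}+\cdots+\lambda_1$, and define
\begin{gather*}
s=\sum_{i<n}\lambda_ie_i+e_n,\qquad \Phi=\sum_{i<n}\lambda_ie_{i+1},\\
\varphi=\varphi_1(\|\Phi\|+\varphi_f+1)+\tfrac12\varphi_2\|s\|.
\end{gather*}
The controller of \cite{ZHS} is
\begin{align}
u&=\hbar(\zeta)\eta, & \eta&=ks+\frac{\hat\theta\varphi^2s}{\varphi\|s\|+\nu},\label{u}\\
\dot\zeta&=\sigma_1s^T\eta, & \dot{\hat\theta}&=\frac{\sigma_2\varphi^2\|s\|^2}{\varphi\|s\|+\nu},\label{ad}
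\end{align}
where $k,\sigma_1,\sigma_2>0$, the initial values $\zeta(0),\hat\theta(0)$ are nonnegative, and $\nu(t)\ge0$ is integrable on $[0,\infty)$.

Solutions are locally absolutely continuous and need not be unique. Since $\nu$ may vanish, so may the denominator. In that case the fraction in (\ref{ad}) is $0$, and the fraction in (\ref{u}) is any vector of norm at most $\hat\theta\varphi$, as is usual for discontinuous feedback. The closed-loop right-hand side is then locally bounded, measurable in $t$ and upper semicontinuous in the state, with nonempty compact convex values. For such a system, a solution starts from every initial state, and a bounded maximal solution is defined for all $t\ge0$ \cite[Section 7]{Fil}. When $\nu>0$, this is the Carath\'eodory theory of ordinary differential equations.

\begin{theorem}\label{T1}
Let system (\ref{os}) satisfy Assumptions \ref{A1}--\ref{A3}. Let $\hbar$ be of $BL$-type with $L>b/a$ or, more generally, any continuous function satisfying (\ref{N}). Then every maximal solution under (\ref{u})--(\ref{ad}) exists on $[0,\infty)$, and
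\begin{enumerate}
\item the signals $\bar x,s,\varphi,\eta,u,\zeta,\hat\theta,\dot\zeta,\dot{\hat\theta}$ are bounded, uniformly over each bounded set of initial states;
\item $e,\dot e,\ldots,e^{(n-1)}$ tend to zero, and $\zeta,\hat\theta$ have finite limits.
\end{enumerate}
\end{theorem}

\emph{\textbf{Proof:}} By Lemma \ref{lem}, (\ref{N}) holds in either case. Take a maximal solution on $[0,T)$ whose initial state $(\bar x,\zeta,\hat\theta)(0)$ has norm at most $R$. All constants below depend on the solution only through $R$.

\emph{Step 1: An identity.} By (\ref{ad}), $\hat\theta$ is nondecreasing and hence nonnegative. Also,
\[
\dot\zeta/\sigma_1=s^T\eta=k\|s\|^2+\hat\theta\dot{\hat\theta}/\sigma_2.
\]
Thus $\zeta$ is nondecreasing, and
\begin{equation}\label{id}
\frac{\zeta(t)-\zeta(0)}{\sigma_1}=k\int_0^t\|s\|^2d\tau+\frac{\hat\theta(t)^2-\hat\theta(0)^2}{2\sigma_2}.
\end{equation}
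In particular, $\hat\theta\le R+\sqrt{2\sigma_2\zeta/\sigma_1}$.

\emph{Step 2: A monotone function.} Let $V=\frac12s^T\alpha s$ and $\theta=\max\{a_1,a_1a_f,a_1\bar y,a_2\}$. Since $\dot s=gu+\Phi+f+d-y^{*(n)}$, the bounds (\ref{bounds}) give
\begin{equation}\label{dV}
\dot V\le\hbar(\zeta)\,s^T\alpha g\eta+\theta\varphi\|s\|.
\end{equation}
If $s\ne0$, then $\eta$ is a positive multiple of $s$. So by (\ref{sector}), $\delta s^T\alpha g\eta$ always lies between $as^T\eta$ and $bs^T\eta$. By (\ref{F}), the first term in (\ref{dV}) is therefore at most $-F'(\zeta)\dot\zeta/\sigma_1$. For the second term, $\varphi^2\|s\|^2\ge(\varphi\|s\|-\nu)(\varphi\|s\|+\nu)$ gives $\varphi\|s\|\le\dot{\hat\theta}/\sigma_2+\nu$. Hence
\begin{equation}\label{W}
W=V+\frac{F(\zeta)}{\sigma_1}-\frac{\theta\hat\theta}{\sigma_2}+\theta\int_t^\infty\nu\,d\tau
\end{equation}
is nonincreasing.

\emph{Step 3: Boundedness.} From $W\le W(0)$ and Step 1, there is a constant $C$ with
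\begin{equation}\label{barrier}
\sigma_1V+F(\zeta)\le C(1+\sqrt\zeta).
\end{equation}
By (\ref{N}), choose $Z>R$ with $F(Z)>C(1+\sqrt Z)$. As $V\ge0$, the continuous function $\zeta$ never equals $Z$, so $\zeta<Z$. Then (\ref{barrier}) bounds $V$, and (\ref{id}) bounds $\hat\theta$ and $\int_0^T\|s\|^2d\tau$.

By the definition of $s$, the vector $\xi=(e_1,\ldots,e_{n-1})$, void if $n=1$, is the state of a Hurwitz linear system with input $s$. So for some $K,\mu>0$,
\begin{equation}\label{filter}
\|\xi(t)\|\le K\mathrm e^{-\mu t}+K\int_0^t\mathrm e^{-\mu\tau}\|s(t-\tau)\|d\tau.
\end{equation}
By the Cauchy--Schwarz inequality, $\xi$ and hence $\bar x_{n-1}$ are bounded. Assumptions \ref{A2} and \ref{A3} now give $c_1,c_2>0$ with
\begin{equation}\label{equiv}
c_1\|s\|^2\le V\le c_2\|s\|^2.
\end{equation}
Thus $s$ is bounded, and so are $\bar x$ and $\varphi$. The remaining signals are bounded because $\|\eta\|\le k\|s\|+\hat\theta\varphi$ and $\dot{\hat\theta}\le\sigma_2\varphi\|s\|$. In particular, $T=\infty$.

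\emph{Step 4: Convergence.} The functions $\zeta$, $\hat\theta$ and $W$ are monotone and bounded, so they converge. By (\ref{W}), $V$ converges. Its limit is zero, since $V\le c_2\|s\|^2$ is integrable. Hence $s\to0$ by (\ref{equiv}). Dominated convergence in (\ref{filter}) gives $\xi\to0$, and then $e_n=s-\sum_{i<n}\lambda_ie_i\to0$. \QEDB

\begin{remark}
Conclusion 1) is the boundedness that \cite{ZHS} calls global ultimate uniform boundedness. The bounds on $\zeta$ and $\hat\theta$ must depend on the initial state, since these signals never decrease. If $g$ is bounded along the solution, then $\dot s$ is bounded too. The proof in \cite{ZHS} needs this for Barbalat's lemma, whereas Step 4 does not. That proof also comments on $e^{(n)}$ and on decay rates. These comments are not part of its theorem and are not asserted here.
\end{remark}

\begin{remark}
The calculation in \cite[(25)--(29)]{ZHS} carries a squared estimation error, a dissipation term $-k\|s\|^2$ and a compensating term $\dot\zeta/\sigma_1$. By (\ref{id}),
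\[
\frac{(\theta-\hat\theta)^2}{2\sigma_2}+k\int_0^t\|s\|^2d\tau-\frac{\zeta}{\sigma_1}=\text{const}-\frac{\theta\hat\theta}{\sigma_2}.
\]
The three terms therefore cancel up to a quantity of order $\sqrt\zeta$, and none of them has to be introduced. This observation, and the use of $W$ for convergence as well as boundedness, are what this note adds.

The other ingredients are known. The level $Z$ that the gain cannot cross comes from \cite{Nus,WB}, and the separation of positive and negative parts from \cite{Chen}. The energy $V$ and the estimate of $\varphi\|s\|$ are from \cite{ZHS}. That a convergent integrable function tends to zero is a familiar substitute for Barbalat's lemma; see \cite[Remark 3]{Sun}.
\end{remark}

\begin{remark}
Because the term linear in $\zeta$ has cancelled, $\hbar$ need not be unbounded. Take $\hbar(z)=\sin\ln\ln(z+3)$. For each $\tau\in(0,1]$, $\hbar(\tau z)-\hbar(z)\to0$ as $z\to\infty$. Since $F'$ is a Lipschitz function of $\hbar$, dominated convergence gives
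\[
F(z)/z-F'(z)=\int_0^1\big(F'(\tau z)-F'(z)\big)d\tau\to0.
\]
Moreover, $F'(z)=a$ for arbitrarily large $z$. So (\ref{N}) holds for all $a,b,\delta$, although $|\hbar|\le1$ and (\ref{BL}) fails.
\end{remark}

\section{Control With Actuator Faults}
\subsection{Stability With Actuator Faults}
The fault model of \cite{ZHS} is
\begin{equation}\label{fault}
u_a=\rho(t)u+\varepsilon(t).
\end{equation}
Here $\rho=\mathrm{diag}\{\rho_1,\ldots,\rho_m\}$ is piecewise continuous with $\rho_j\in(0,1]$, and $\varepsilon$ is measurable and bounded.

\begin{assumption}\label{A4}
Assumption \ref{A2} holds with $g\rho$ in place of $g$.
\end{assumption}

\begin{assumption}\label{A5}
Assumption \ref{A3} holds with $d+g\varepsilon$ in place of $d$.
\end{assumption}

As before, the uniform bounds in Assumption \ref{A4} are those that the proof of \cite[Theorem 2]{ZHS} needs for Chen's lemma.

\begin{theorem}\label{T2}
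Let system (\ref{os}) with the faults (\ref{fault}) satisfy Assumptions \ref{A1}, \ref{A4} and \ref{A5}. Apply (\ref{u})--(\ref{ad}) with $\hbar$ as in Theorem \ref{T1}. Then the conclusions of Theorem \ref{T1} hold, and $u_a$ is bounded.
\end{theorem}

\emph{\textbf{Proof:}} Theorem \ref{T1} allows $g$ and $d$ to be discontinuous in $t$. It therefore applies to the plant with input $u$, gain $g\rho$ and disturbance $d+g\varepsilon$. Finally, $\|u_a\|\le\|u\|+\|\varepsilon\|$. \QEDB

\subsection{Examples}
Two examples show that both bounds in (\ref{sector}) are needed, even when $L=\infty$. In both, $n=m=1$, $y^*=0$, $f=\varepsilon=0$, $\alpha=1$, $\nu$ is continuous and $x(0)=1$. Thus $s=x$.

\emph{No upper bound.} Let $\rho=1$, $d=0$ and $g=c(1+x^2)^2$ with $c>0$. Choose $\zeta(0)<\zeta_1$ with $\hbar>0$ on $[\zeta(0),\zeta_1]$. From $x\dot x=g\hbar(\zeta)\dot\zeta/\sigma_1$ we get
\[
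\frac1{1+x^2}=\frac12-\frac{2c}{\sigma_1}\int_{\zeta(0)}^{\zeta}\hbar(\tau)d\tau.
\]
Choose $c$ so that the right side vanishes at $\zeta=\zeta_1$. As long as the solution exists, $\zeta<\zeta_1$, $x^2\ge1$ and $\dot\zeta\ge\sigma_1k$. Hence it escapes in finite time.

\emph{No lower bound.} Let $u_0(t)$ be the output of (\ref{u})--(\ref{ad}) when the controller is fed the constant signal $x\equiv1$. Set $g=1$, $\rho=1/(1+u_0^2)$ and $d=-\rho u_0$. Then $0<\alpha g\rho\le1$ and $|d|\le\frac12$, but $x\equiv1$ solves the closed loop. So the error does not tend to zero.

\section{Application to Robotic Systems}
A rigid manipulator with inertia matrix $M$ obeys
\begin{equation}\label{robot}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+\tau_d(\dot q,t)=u_a.
\end{equation}
This is (\ref{os}) with $n=2$, $x_1=q$, $x_2=\dot q$ and $g=M^{-1}$. The next statement covers both controllers proposed for it in \cite[Section V]{ZHS}.

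\begin{corollary}
Let (\ref{robot}) with the faults (\ref{fault}) satisfy Assumptions \ref{A1}, \ref{A4} and \ref{A5}. Then the conclusions of Theorem \ref{T2} hold under (\ref{u})--(\ref{ad}) with $\hbar$ as in Theorem \ref{T1}. If $\delta=1$, they also hold for the controller $u=-\eta$.
\end{corollary}

\emph{\textbf{Proof:}} Apply Theorem \ref{T2}. For the last claim take $\hbar\equiv-1$. Then $F(z)=az$ satisfies (\ref{N}), and $\zeta$ appears only in the analysis. \QEDB

\begin{remark}
For the choice $\alpha=M$ discussed in \cite{ZHS}, $\alpha g\rho=\rho$. So (\ref{sector}) holds for $g\rho$ with $\delta=b=1$ whenever all $\rho_j$ stay above some $a>0$.
\end{remark}

\section{Conclusion}
In the controller of Zhou, Huang and Song, the Nussbaum argument bounds both the parameter estimate and the integral of the squared filtered error, through an exact identity. Under the hypotheses of their proof, their tracking theorem then follows from the monotonicity of one function. The same proof covers actuator faults, a known control direction, and certain bounded substitutes for the Nussbaum function. It uses the canonical form (\ref{os}), and we do not know whether a similar identity simplifies backstepping designs.

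\begin{thebibliography}{99}
\bibitem{Xu} H. Xu and P. A. Ioannou, ``Robust adaptive control for a class of MIMO nonlinear systems with guaranteed error bounds,'' \emph{IEEE Trans. Autom. Control}, vol. 48, pp. 728--742, 2003.

\bibitem{ZHS} B. Zhou, X. Huang, and Y. Song, ``Asymptotic tracking control of uncertain MIMO nonlinear systems with less conservative controllability conditions,'' arXiv:2208.01822, 2022.

\bibitem{SHW} Y. Song, X. Huang, and C. Wen, ``Tracking control for a class of unknown nonsquare MIMO nonaffine systems: A deep-rooted information based robust adaptive approach,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 3227--3233, 2016.

\bibitem{ZHSL} B. Zhou, X. Huang, Y. Song, and F. L. Lewis, ``Asymptotic tracking control for uncertain MIMO nonlinear systems with guaranteed performance and enhanced controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 4005--4012, 2024.

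\bibitem{ZZSC} B. Zhou, K. Zhao, Y. Song, and Z. Chen, ``Unified performance control for non-square nonlinear systems with relaxed controllability,'' arXiv:2411.13252, 2024.

\bibitem{Nus} R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol. 3, pp. 243--246, 1983.

\bibitem{WB} J. C. Willems and C. I. Byrnes, ``Global adaptive stabilization in the absence of information on the sign of the high frequency gain,'' in \emph{Analysis and Optimization of Systems}, Lecture Notes in Control and Information Sciences, vol. 62. Springer, 1984, pp. 49--57.

\bibitem{BIR} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control -- a survey,'' arXiv:2310.03449, 2023.

\bibitem{Ryan} E. P. Ryan, ``A universal adaptive stabilizer for a class of nonlinear systems,'' \emph{Syst. Control Lett.}, vol. 16, pp. 209--218, 1991.

\bibitem{Chen} Z. Chen, ``Nussbaum functions in adaptive control with time-varying unknown control coefficients,'' \emph{Automatica}, vol. 102, pp. 72--79, 2019.

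\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Sun} Z. Sun, ``A gathering of Barbalat's lemmas and their (unsung) cousins,'' arXiv:2301.00466, 2023.
\end{thebibliography}

\end{document}
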